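# The Privacy Cost of Sharing a Hash Key in Vertical Federated Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The vertical federated $k$-means protocol of Li, Wang and Li has $S$ parties send Flajolet–Martin sketches of their local clusters to a server. Each sketch is differentially private because its hash key is secret and it contains phantom elements. To make the sketches mergeable, all parties use the same keys. We ask what this sharing costs.

We show that, with $M$ repetitions and small $\delta$, joint $(\epsilon,\delta)$-privacy requires $\Theta(\epsilon^{-1}(M\epsilon/\delta)^{1-1/S})$ phantoms per sketch, and that this many suffice. The protocol's number grows only as $\sqrt{M\log(1/\delta)}$, so its end-to-end privacy theorem is false for every $S\ge2$. In fact, as $M$ grows, the server recovers every grid weight exactly.

We then determine what other noise can achieve. We characterize all i.i.d. noise distributions that give pure privacy and find one that is optimal for every task at once. For fixed $S$, it restores the intended accuracy. We also prove that, even with arbitrarily correlated noise, a key can serve only logarithmically many parties. This yields a tight error bound for two-party intersections, which a Gaussian sketch beats.

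## 1 Introduction

In vertical federated learning (VFL), several parties hold different attributes of the same users. A server that builds a joint model must learn how these attributes are correlated, while each user's record stays protected by differential privacy (DP) [6].

Li, Wang and Li [11] proposed a light-weight way to do this for $k$-means. Each party clusters its own attributes and sends a private Flajolet–Martin (FM) sketch [7, 13] of each cluster. The server merges sketches from different parties, estimates how many users lie in each combination of local clusters, and clusters the resulting weighted grid. The same encoding was later adopted for data synthesis [14].

The hash key plays two roles in this design. It is the secret randomness that makes a sketch private, and it is the common randomness that makes sketches mergeable. The analysis in [11] adds up the parties' privacy budgets, a step that requires independent randomness. Hehir, Ting and Cormode [9] remark that reusing a hash breaks the known guarantees. To our knowledge, the resulting question has not been studied: *how private are $S$ sketches that share a secret key, and what noise makes them private?*

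**Our contributions.**

- We determine the number of phantoms needed, up to a factor independent of $S$ (Theorem 3). It is polynomial in $1/\delta$, so Theorem 4 of [11] is false. With four parties and that paper's experimental parameters, a claimed $\epsilon=1$ is in fact above 19.
- We give a passive attack that recovers the exact grid weights of any dataset once $M$ is large (Theorem 5).
- We find the universally optimal i.i.d. noise for pure DP (Theorem 6). Its tail is essentially the $S$-th root of the tail of the hash. For fixed $S$, it gives the accuracy that [11] aimed for (Theorem 7).
- We prove that no noise merged into the sketches, however correlated, lets one key serve more than logarithmically many parties (Theorem 8). We derive the optimal error for two-party intersections (Theorem 9).

**Roadmap.** Section 2 gives background, and Section 3 reduces the problem to one pair of distributions. Section 4 analyzes the existing protocol, and Section 5 studies repairs. Section 6 gives numerical values, Section 7 discusses related work, and Section 8 concludes. All proofs are in Appendix A.

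## 2 Background

### 2.1 Differential Privacy

**Definition 1** ([6])**.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\epsilon\Pr[\mathcal A(X')\in E]+\delta$ for all events $E$ and all datasets $X,X'$ that differ by adding or removing one user. When $\delta=0$ we write $\epsilon$-DP.

### 2.2 The DP FM Sketch

Fix $\gamma>0$ and let $q=1/(1+\gamma)$. As in [11, 13], hashing is ideal. Each key gives the users independent values $H$ with
$$\Pr[H>j]=q^j\quad(j\ge0),\qquad p_m:=\Pr[H=m]=(1-q)q^{m-1}\quad(m\ge1).$$
The positive constants $c,C$ depend only on $\gamma$ and may change between occurrences.

The sketch of a set is the maximum of its members' hashes and a noise value $Z$, which we call the *padding*. For a privacy parameter $\eta>0$, put
$$N=\lceil 1/(e^\eta-1)\rceil,\qquad b_\eta=\min\{j:q^j\le1-e^{-\eta}\}.$$
The *phantom padding* of [13] is the maximum of $b_\eta$ and $N$ fresh copies of $H$. In [11], the quantities $\eta,N,b_\eta$ are called $\epsilon',n_p,\alpha_{\min}$.

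**Fact 2.1** ([13])**.** One sketch with phantom padding and a secret key is $\eta$-DP. Any $M$ independently randomized $\eta$-DP mechanisms are jointly $(\epsilon,\delta)$-DP if $\eta=\epsilon/(4\sqrt{M\ln(1/\delta)})$ and $\epsilon\le2\ln(1/\delta)$.

## 3 Overview of Problem and Approach

### 3.1 Problem Formulation

**The transcript.** Each of $S$ parties divides the users into $k\ge2$ local clusters. A user therefore has a *cell* $x\in[k]^S$, and the grid weight $w(x)$ is the number of users in that cell. For each key $i\in[M]$, party $\ell$ and cluster $a$, the server receives the *register*
$$A_{i,\ell,a}=\max\Big\{Z_{i,\ell,a},\ \max_{\mathtt{id}:\,x_\ell(\mathtt{id})=a}H_i(\mathtt{id})\Big\}.$$
The registers with the same $i$ form a *row*. Within a row, the *registers of $x$* are those indexed by $(\ell,x_\ell)$ for $\ell\in[S]$.

The padding is independent of the data and of the users' hashes. Until Section 5.2, its entries are i.i.d. nonnegative integers with distribution function $F$.

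**Security model.** As in [11], the server sees the transcript but not the keys, and no party colludes with it. We write $n$ for a public upper bound on the number of users.

**Goal.** We want to know which paddings make the whole transcript DP, and how much accuracy they leave.

### 3.2 Challenge in the Shared-key Setting

Suppose a user's hash exceeds a high level $j$, an event of probability $u=q^j$. Then all $S$ registers of that user's cell exceed $j$. Phantoms imitate this in one register with probability about $Nu$, which is why each party's message is private on its own. They imitate it in all $S$ registers with probability only about $(Nu)^S$. For $u\ll N^{-S/(S-1)}$, this pattern is strong evidence of a real user.

### 3.3 The Overall Framework

Let $Z_1,\dots,Z_S$ be independent paddings. Let $P$ be the law of $(Z_\ell)_{\ell\le S}$, and let $Q$ be the law of $(\max\{Z_\ell,H\})_{\ell\le S}$.

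**Lemma 1.** *The transcript is $(\epsilon,\delta)$-DP if and only if, for all events $E$,*
$$Q^M(E)\le e^\epsilon P^M(E)+\delta\quad\text{and}\quad P^M(E)\le e^\epsilon Q^M(E)+\delta.$$

The pair $(P,Q)$ is governed by the ratios $r_m=\Pr[Z=m]/F(m)$.

**Lemma 2.** *Let the padding have support $\{b,b+1,\dots\}$. Let $H'$ be an independent integer variable with $h_m=\Pr[H'=m]$. Let $L$ be the density of $(\max\{Z_\ell,H'\})_{\ell\le S}$ with respect to $P$. If the smallest entry of $z$ is $m$ and occurs $t$ times, then*
$$L(z)=\Pr[H'<m]+h_m r_m^{-t}.$$
*Moreover, $\mathbb E_P(L-1)^2\le\sum_{m>b}h_m^2r_m^{-S}$.*

## 4 Privacy of Phantom Padding

### 4.1 The Number of Phantoms Needed

**Theorem 3.** *Consider phantom padding with $S\ge2$.*

*(a) If $0<\delta\le1/8$ and the transcript is $(\epsilon,\delta)$-DP, then*
$$N+1\ \ge\ \frac q8\Big(\frac M\delta\Big)^{1-1/S}(e^\epsilon-1+4\delta)^{-1/S}.$$

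*(b) Let $\epsilon\le1$ and $0<\delta\le\epsilon/8$. If $S=2$, assume also that $\delta\ln^2M\le\epsilon$. The transcript is $(\epsilon,\delta)$-DP whenever*
$$N\ \ge\ C\Big(\frac M\delta\Big)^{1-1/S}\epsilon^{-1/S}.$$

In the range of (b), the two bounds match up to a factor depending only on $\gamma$.

Part (a) compares the empty dataset with a single user. The server can compute that user's cell from the published local centers. The bound therefore applies to the complete protocol of [11], whatever local clustering algorithm is used.

That protocol takes $N=O(1+S\sqrt{M\ln(S/\delta)}/\epsilon)$. For every $S\ge2$, $M$ and $\epsilon$, this violates (a) once $\delta$ is small. The guarantee for a single party [11, Theorem 2] is unaffected. Our results concern the server's view, and we make no claim about an observer who sees only the final centers.

Adding more phantoms is an expensive repair. They contribute at least order $N/\sqrt M$ to the error formula of [11]. For $\delta=1/n$ and constant $\epsilon$, this becomes $\Omega(n^{1-1/S})$. The local DP baseline of [11] already has error $O(\sqrt n)$ for fixed $S$.

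### 4.2 Exact Recovery of the Weights

Large clusters do not prevent the leak. Fix a cell $x$ and a level $j\ge b_\eta$. Call a row *quiet* if every register other than those of $x$ is at most $j$. Call it a *hit* if it is quiet and all registers of $x$ exceed $j$.

**Lemma 4.** *Let $u=q^j$ and $\kappa=(1-(1-u)^N)^S$. If $n'$ users lie outside $x$, then*
$$\Pr[\text{quiet}]=(1-u)^{n'+S(k-1)N},\qquad \Pr[\text{hit}\mid\text{quiet}]=1-(1-\kappa)(1-u)^{w(x)}.$$

The conditional probability depends on the data only through $w(x)$. Users in other cells provide no cover.

**Theorem 5.** *Consider phantom padding with $S\ge2$.*

*(a) Let $T=n+SkN+N^{S/(S-1)}$. For every dataset and cell $x$, the server can output $w(x)$ exactly by counting hits, with failure probability at most*
$$3\exp\Big(-\frac{cM}{(w(x)+1)T}\Big).$$

*(b) Fix $S,k,n$ and let $N=\Theta(\sqrt M)$, as in [11] with fixed $\epsilon,\delta$. As $M\to\infty$, the server recovers all weights exactly with probability tending to 1.*

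Hence no guarantee with finite $\epsilon$ and $\delta<1$ holds for all $M$, even if neighbors are defined by replacing a user.

The sketch-based encoder of VertiMRF [14, Algorithm 3] also uses $N=\Theta(\sqrt M)$, and it shares each key among all attributes. Theorems 3 and 5 apply to it, with $S$ equal to the number of attributes.

## 5 Restoring Privacy

### 5.1 The Optimal Independent Padding

The tail of phantom padding is too light, and we can say exactly how heavy it must be. Define
$$\rho_m=\Big(\frac{p_m}{e^\eta-1+q^{m-1}}\Big)^{1/S},\qquad F^*(j)=\prod_{m>j}(1-\rho_m)\quad(j\ge b_\eta),$$
with $F^*(j)=0$ for $j<b_\eta$. The $\rho_m$ are summable and less than 1, so $F^*$ is a distribution function.

**Theorem 6.** *Let $S\ge1$, and let $b$ be the smallest value of the padding. A row is $\eta$-DP if and only if $b\ge b_\eta$ and $r_m\ge\rho_m$ for all $m>b$.*

*In particular, $F^*$ gives $\eta$-DP rows. From a transcript padded with $F^*$, the server can simulate the transcript of every other i.i.d. padding with $\eta$-DP rows.*

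Thus $F^*$ is optimal in this class for every query and every loss function. Using it changes only how the padding is drawn.

> **Algorithm 1: FM sketch for a key shared by $S$ parties**
>
> 1. Draw $U$ uniformly from $(0,1)$, and let $Z$ be the least $j$ with $F^*(j)\ge U$.
> 2. Return the maximum of $Z$ and the hashes of the cluster's members.

**Theorem 7.** *Let $\epsilon\le1$, $\delta\le1/e$ and $\eta=\epsilon/(4\sqrt{M\ln(1/\delta)})$. With Algorithm 1, the transcript is $(\epsilon,\delta)$-DP. Every weight can be estimated with root-mean-square error at most*
$$\frac{2^{S+2}}q\left(\frac n{\sqrt M}+2\Big(\frac{2S^2}{1-q}\Big)^S\frac{\sqrt{\ln(1/\delta)}}\epsilon\right).$$

For fixed $S$, this is the order of error in [11, Theorem 6], without its factor $k-1$. The constants grow quickly with $S$. We show next that the sampling term $n/\sqrt M$ must deteriorate with $S$.

### 5.2 A Limit for Every Padding

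Parties that share a key can also correlate their noise. We now allow $Z$ to be any random array with entries in $\{0,1,\dots,\infty\}$, with arbitrary dependence across parties and rows.

**Theorem 8.** *Suppose the transcript is $(\epsilon,\delta)$-DP with $0<\delta<1$, and put $R=\lceil k\ln(e^\epsilon M/\delta)\rceil$. There are sets of parties $V_1,\dots,V_M$, determined by $Z$ and each of size less than $2R$, with the following property. On any dataset of at most $n$ users, with probability at least $1-4n\delta$,*
$$A_{i,\ell,a}=Z_{i,\ell,a}\qquad\text{for all } i,\ \text{all }\ell\notin V_i,\ \text{and all } a.$$

So in each row, all but logarithmically many parties send pure noise. The proof does not use the geometric law or independence between rows. It also covers HyperLogLog, MinHash and Bloom filters, whenever noise is inserted through the sketch's own merge operation.

Say that a padding *achieves error $\Delta$* if, on every dataset of at most $n$ users, the server can estimate each two-party intersection within $\Delta$ with probability at least $2/3$.

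**Theorem 9.** *Let $k=2$ and $S\ge2$.*

*(a) If $0<\delta\le1/(100n)$, every $(\epsilon,\delta)$-DP padding that achieves error $\Delta$ satisfies*
$$\Delta\ge\Big\lfloor\frac{\lfloor n/4\rfloor}{30}\min\Big\{1,\frac S{R\sqrt M}\Big\}\Big\rfloor.$$

*(b) Fix $\epsilon$, and let $\delta=n^{-2}$, $M\le n$ and $S\ge\log_2n$. For large $n$, the best error over all $(\epsilon,\delta)$-DP paddings is*
$$\Theta\Big(n\min\Big\{1,\frac S{\sqrt M\log n}\Big\}\Big).$$

### 5.3 A Linear Sketch for Many Parties

The best-performing estimator in [11], DPFMPS-2PEst, needs only one-party and two-party counts. These can be obtained from the Johnson–Lindenstrauss mechanism [2, 12], which escapes Theorem 9 because it uses sums. The mechanism is not ours. We observe only that vertically separated parties can run it.

Let the shared keys give independent standard Gaussians $g_i(\mathtt{id})$. With fresh standard Gaussians $\xi_{i,\ell,a}$, party $\ell$ sends the $Mk$ real numbers
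$$Y_{i,\ell,a}=\sigma\xi_{i,\ell,a}+\sum_{\mathtt{id}:\,x_\ell(\mathtt{id})=a}g_i(\mathtt{id}).$$

**Proposition 10.** *Let $\tau=\ln(1/\delta)$, $\epsilon\le4\tau$ and $\sigma^2=2S(\sqrt{M\tau}+\tau)/\epsilon$. Then $Y$ is $(\epsilon,\delta)$-DP. For $\ell\ne\ell'$, the average of $Y_{i,\ell,a}Y_{i,\ell',a'}$ over $i$ is an unbiased estimate of the corresponding intersection. Its standard deviation is at most $\sqrt2(n+\sigma^2)/\sqrt M$.*

For $M\ge\tau$, the error is $O(n/\sqrt M+S\sqrt\tau/\epsilon)$. Cluster sizes are estimated in the same way from $Y_{i,\ell,a}^2-\sigma^2$.

## 6 Numerical Evaluation

**Parameter settings.** We evaluate the formulas of Lemma 4 directly, without simulation. Following the Loan experiments of [11], we take $n=60{,}000$, $k=5$, $M=4096$, $\epsilon=1$ and $\delta=1/n\approx1.7\times10^{-5}$. Their budget split gives $\eta=0.49/(4S\sqrt{M\ln(S/\delta)})$. We choose $\gamma=1$.

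**Results.** Fix the local centers, and consider any user who is alone in a cell. We compare the probability that some row is a hit, with and without that user. This gives the following lower bounds.

| $S$ | $N$ | True $\epsilon$ at the claimed $\delta$ (level $j=27$) | True $\delta$ at the claimed $\epsilon$ |
|---|---|---|---|
| 2 | 3573 | $\ge1.7$ | $\ge4\times10^{-5}$ ($j=25$) |
| 4 | 7355 | $\ge19.7$ | $\ge5.7\times10^{-3}$ ($j=18$) |
| 8 | 15117 | $\ge53$ | $\ge2.7\times10^{-3}$ ($j=19$) |

For example, with $S=4$ and $j=27$, a hit occurs with probability about $3.0\times10^{-5}$ with the user and $3.7\times10^{-14}$ without. All levels used fit within a 32-bit hash. The same bounds hold when the other users are removed, so they also apply to the complete protocol.

## 7 Related Work

**Sketches with a secret key.** Smith, Song and Thakurta [13] and Choi et al. [3] proved that a single FM-type sketch is private. Dickens, Thaler and Ting [5] extended this to hash-based, order-invariant sketches. These results concern the case $S=1$. The protocols in [11, 14] use such sketches with $S\ge2$.

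**Key reuse and mergeability.** Desfontaines, Lochbihler and Basin [4] showed that accurate sketches that can be merged arbitrarily often are not private. Ahmadian and Cohen [1] attack the accuracy of a reused sketch through adaptive inputs. Our adversary has no key, chooses no inputs and sees one transcript. The closest earlier statement is the qualitative warning in [9], whose authors then use a public hash and randomized response. Their bit flipping is not a padding, so Theorem 8 does not cover it.

**Techniques.** Universal optimality through post-processing comes from Ghosh, Roughgarden and Sundararajan [8], who proved it for counting queries. Lemma 2 uses the standard second-moment calculation for mixtures, and Theorem 9(a) uses Le Cam's two-point method. Proposition 10 is an instance of the mechanism of Blocki et al. [2] and Sheffet [12].

## 8 Conclusion

Private FM sketches that share a key do not compose. Phantom elements restore privacy only at a cost polynomial in $1/\delta$. For a fixed number of parties, a heavier-tailed padding removes this cost. For many parties, every padding loses accuracy, and a linear sketch is the better tool for pairwise counts. We have not determined the optimal independent padding under approximate DP.

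## A Additional Proofs

### A.1 Privacy proofs

**Proof of Lemma 1.** Add a user with cell $x$ to a dataset. Before the other users are merged in, the registers of $x$ have law $P^M$ without this user and $Q^M$ with this user. The remaining paddings and hashes are independent of these values. Both transcripts therefore arise by the same randomized post-processing, which proves sufficiency. The empty dataset proves necessity. ∎

**Proof of Lemma 2.** Let $\phi_m$ be the density of $\max\{Z,m\}$ with respect to the law of $Z$. Then $\phi_m=1$ for $m\le b$, and otherwise
$$\phi_m(z)=\mathbf 1[z>m]+\mathbf 1[z=m]/r_m.$$
We have $L(z)=\sum_{m'}h_{m'}\prod_\ell\phi_{m'}(z_\ell)$. The product is $1$, $r_m^{-t}$ or $0$ according as $m'$ is below, equal to or above the smallest entry $m$ of $z$. This gives the formula.

For $m<m'$ we have $\phi_m\phi_{m'}=\phi_{m'}$, which has mean 1. Also $\mathbb E\phi_m^2\le\max\phi_m=1/r_m$ for $m>b$. Expanding the square gives
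$$\mathbb E_PL^2-1=\sum_{m>b}h_m^2\big((\mathbb E\phi_m^2)^S-1\big)\le\sum_{m>b}h_m^2r_m^{-S}.\qquad∎$$

**Estimates for phantom padding.** Write $b=b_\eta$. Since $1/(1-e^{-\eta})\in(N,N+1]$,
$$q^b<1/N,\qquad q^{b-1}>1/(N+1).\tag{1}$$
For $j\ge b$ we have $F(j)=(1-q^j)^N$. Using (1) for $j<b$, we get
$$1-F(j)\le(N+1)q^j\quad\text{for all }j\ge0.\tag{2}$$
For $m>b$ we have $Np_m<1$, so
$$r_m=1-\Big(1-\frac{p_m}{1-q^m}\Big)^N\ge1-e^{-Np_m}\ge\frac{Np_m}2.\tag{3}$$

**Proof of Theorem 3(a).** Choose $j\ge0$ so that $u=q^j$ satisfies $8\delta/M\le u<8\delta/(qM)$. Let $E$ be the event that all $S$ entries of some row exceed $j$. By (2),
$$\beta:=P^M(E)\le M((N+1)u)^S.$$
Under $Q^M$, the event occurs if it occurs for the padding or if one of the user's $M$ hashes exceeds $j$. Hence
$$Q^M(E)=\beta+(1-\beta)\big(1-(1-u)^M\big)\ge\beta+4\delta(1-\beta),$$
where we used $1-e^{-8\delta}\ge4\delta$. Privacy now forces $3\delta\le\beta(e^\epsilon-1+4\delta)$. Therefore
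$$N+1\ge\frac1u\Big(\frac{\delta}{M(e^\epsilon-1+4\delta)}\Big)^{1/S},$$
and the upper bound on $u$ finishes the proof. ∎

**Proof of Theorem 3(b).** Assume $N^S\ge K^S(M/\delta)^{S-1}/\epsilon$, where $K\ge1$ will be chosen in terms of $\gamma$.

*Truncation.* Let $J$ be the least integer with $q^J\le\delta/(6M)$. Then $p_J>(1-q)\delta/(6M)$. Replace $H$ by $H'=H\cdot\mathbf 1[H\le J]$. This moves $Q^M$ by at most $\delta/6$ in total variation. It therefore costs at most $e^\epsilon\delta/6\le\delta/2$ in either inequality of Lemma 1.

Let $L$ be the density in Lemma 2, and let $\Lambda$ be the product of $M$ independent copies of $L$ under $P$. It remains to bound both $\mathbb E(\Lambda-e^\epsilon)_+$ and $e^\epsilon\mathbb E(e^{-\epsilon}-\Lambda)_+$ by $\delta/2$.

For $a>0$ we have $(y-a)_+\le|y|^s/a^{s-1}$, and $1-e^{-\epsilon}\ge\epsilon/2$. So for $s\in\{2,4\}$, both quantities are at most $22\epsilon^{1-s}\,\mathbb E(\Lambda-1)^s$. It suffices to prove, for one such $s$,
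$$\mathbb E(\Lambda-1)^s\le\epsilon^{s-1}\delta/44.\tag{4}$$
Put $W=L-1$ and $v=\mathbb EW^2$. Lemma 2 and (3) give
$$v\le(2/N)^S\sum_{b<m\le J}p_m^{2-S}.\tag{5}$$

*The case $S\ge3$.* The sum in (5) is geometric and at most $p_J^{2-S}/(1-q)$. Thus
$$Mv\le\Big(\frac{12}{(1-q)K}\Big)^S\epsilon\delta.$$
With $K=60/(1-q)$, this is at most $\epsilon\delta/125$. Then $\mathbb E(\Lambda-1)^2=(1+v)^M-1\le2Mv$, which proves (4) with $s=2$.

*The case $S=2$.* Every level in (5) satisfies
$$\delta/(6M)<q^{m-1}<1/N\le\sqrt{\epsilon\delta/M}.$$
There are at most $C\ln(M\epsilon/\delta)$ such levels. By the extra hypothesis, this is at most $C\sqrt{\epsilon/\delta}$. Hence
$$(Mv)^2\le CK^{-4}\epsilon^3\delta.\tag{6}$$

By Lemma 2 and (1), $W\ge-1/N$. Also $W\le0$ unless the smallest entry $m$ lies in $(b,J]$. If it does, with multiplicity $t$, then
$$W\le p_mr_m^{-t}\le4/(N^2p_J)\le CK^{-2}.$$
So $|W|\le1$ for large $K$. A given pair $(m,t)$ has probability at most $2r_m^t$ under $P$. Using (3),
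$$M\,\mathbb EW^4\le\frac M{N^4}+4M\sum_{b<m\le J}\frac{p_m^4}{r_m^6}\le\frac M{N^4}+\frac{CM}{N^6p_J^2}\le CK^{-4}\epsilon^3\delta.\tag{7}$$

Let $\mu_s=\mathbb EL^s$. Since $\mathbb EW=0$ and $|W|\le1$, we have $1\le\mu_s\le1+11v$ for $s=2,3,4$. For large $K$, (6) gives $11Mv\le1$. Whenever $0\le My\le1$,
$$1+My\le(1+y)^M\le1+My+(My)^2.$$
Applying this with $y=\mu_s-1$ gives
$$\mathbb E(\Lambda-1)^4=\mu_4^M-4\mu_3^M+6\mu_2^M-3\le M\,\mathbb EW^4+7(11Mv)^2.$$
By (6) and (7), a large $K$ proves (4) with $s=4$. ∎

**Proof of Lemma 4.** Every user outside $x$ contributes to some register that is not a register of $x$. A row is therefore quiet exactly when these $n'$ hashes and the $S(k-1)$ other paddings are all at most $j$. This gives the first formula.

Given a quiet row, a hit occurs exactly when some user in $x$ has hash above $j$, or all $S$ paddings of $x$ exceed $j$. These two events are independent of each other and of quietness. ∎

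**Proof of Theorem 5.** (a) Choose $u=q^j\in(q/(2T),1/(2T)]$. By (1), $j\ge b_\eta$. Also $\kappa\le(Nu)^S\le u$. A row is quiet with probability at least $1-Tu\ge1/2$. By Hoeffding's inequality, at least $M/4$ rows are quiet, except with probability $e^{-M/8}$.

Put $\pi(y)=1-(1-\kappa)(1-u)^y$. Then $\pi(y)\le(y+1)u$, and $\pi(y+1)-\pi(y)\ge u/2$ for $0\le y<n$. The server outputs the integer $y\in[0,n]$ for which $\pi(y)$ is closest to the fraction of quiet rows that are hits.

An error requires this fraction to deviate from $\pi(w(x))$ by at least $u/4$. Given $M'$ quiet rows, the number of hits is binomial. Bernstein's inequality bounds the error probability by $2\exp(-M'u/(35(w(x)+1)))$, which proves (a).

(b) For $S\ge3$ we have $T=O(M^{3/4})$, so (a) and a union bound over the cells suffice.

Let $S=2$. Take two different weight tables $w,w'$ with at most $n$ users, and a cell $x$ where they differ. For $m>b_\eta$, let $E_m$ be the event that, in one row, both registers of $x$ equal $m$ and all others are smaller. These events are disjoint. With $n'$ the number of users outside $x$, the argument of Lemma 4 gives $\Pr_w[E_m]=\beta_m(w)\pi_m(w)$, where
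$$\beta_m(w)=(1-q^{m-1})^{n'+2(k-1)N}(1-q^m)^{w(x)+2N},$$
$$\pi_m(w)=1-(1-r_m^2)\Big(1-\frac{p_m}{1-q^m}\Big)^{w(x)}.$$

Consider the $\Omega(\log N)$ levels with $N^{-2}\le p_m\le N^{-3/2}$. They exceed $b_\eta$ for large $N$. Uniformly over these levels, as $N\to\infty$:

- $r_m=(1+o(1))Np_m$;
- $\pi_m(w)=r_m^2+(w(x)+o(1))p_m$, which is $O(N^2p_m^2)=o(1)$;
- $\beta_m(w)=1-o(1)$ and $\beta_m(w)/\beta_m(w')=1+O(p_m)$.

So $\Pr_w[E_m]$ and $\Pr_{w'}[E_m]$ differ by at least $p_m/2$, and both are $O(N^2p_m^2)$. Each level therefore contributes
$$\Big(\sqrt{\Pr\nolimits_w[E_m]}-\sqrt{\Pr\nolimits_{w'}[E_m]}\Big)^2=\Omega(N^{-2})$$
to the squared Hellinger distance between the two laws of a row.

The Hellinger affinity of the $M$-row laws is thus at most $\exp(-\Omega(M\log N/N^2))=o(1)$. This affinity bounds the probability, under $w$, that $w'$ has likelihood at least that of $w$. There are finitely many tables, so maximum likelihood returns $w$ with probability tending to 1. ∎

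**Proof of Theorem 6.** Suppose $\Pr[Z=m]=0$ for some $m>b$. Then $(m,\dots,m)$ is possible under $Q$ but not under $P$, and $r_m=0<\rho_m$. Both sides of the equivalence fail.

Otherwise, apply Lemmas 1 and 2 with $H'=H$. A row is $\eta$-DP exactly when $e^{-\eta}\le L\le e^\eta$ everywhere.

The minimum of $L$ is $1-q^b$, which is its value whenever the smallest entry is $b$. This is at least $e^{-\eta}$ exactly when $b\ge b_\eta$. When the smallest entry is $m>b$, the largest value of $L$ is $1-q^{m-1}+p_mr_m^{-S}$. This is at most $e^\eta$ exactly when $r_m\ge\rho_m$. The padding $F^*$ has $b=b_\eta$ and $r_m=\rho_m$, so it is private.

Now let $F$ be any private padding. For $j\ge b$, put
$$G(j)=\frac{F(j)}{F^*(j)}=\prod_{m>j}\frac{1-r_m}{1-\rho_m},$$
and put $G(j)=0$ for $j<b$. Each factor is at most 1, so $G$ is nondecreasing, and it tends to 1. Thus $G$ is a distribution function with $F=F^*G$. Replacing each register by its maximum with a fresh sample from $G$ turns an $F^*$-transcript into an $F$-transcript. ∎

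**Proof of Theorem 8.** If $S<2R$, take $V_i=[S]$. Otherwise, in row $i$, *mark* a register of smallest padding for each party. Sort the parties by their marked paddings, breaking all ties by a fixed rule. Let $J_i$ be the $2R$-th smallest marked padding. Let $V_i$ consist of the parties whose marked padding is below $J_i$. Then $|V_i|<2R$.

Call a user *exposed* if $H_i(\mathtt{id})>J_i$ for some $i$. Every user has the same exposure probability $\vartheta$. If nobody is exposed, no hash exceeds any padding of a party outside $V_i$. By a union bound, it suffices to prove $\vartheta\le4\delta$.

Let $E_x$ be the event that, in some row, at least $R$ parties have a register strictly smaller than every register of $x$. Draw $x$ uniformly from $[k]^S$.

On the empty dataset, the transcript is $Z$. If $E_x$ occurs in row $i$, then $x$ avoids the marked registers of the first $R$ parties in that row. The average probability of $E_x$ is therefore at most $M(1-1/k)^R\le e^{-\epsilon}\delta$.

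Now take a single user with cell $x$. Condition on $Z$ and on hashes that expose the user, and fix a row $i$ where this happens. All registers of $x$ in that row exceed $J_i$. For each of the first $2R$ parties, independently with probability at least $1/2$, the cell $x$ avoids the marked register. That register then stays at most $J_i$. With probability at least $1/2$, this happens for at least $R$ parties. So the average probability of $E_x$ is at least $\vartheta/2$.

Averaging the DP inequality over $x$ gives $\vartheta/2\le2\delta$. ∎

### A.2 Utility proofs

**Lemma 11.** *Consider a union of clusters, observed in $M'$ independent rows. Suppose $u=q^j\le1/(2n)$. Suppose also that, in each row, the paddings of these clusters are all at most $j$ with a known probability $G\ge1/2$. Then the size of the union can be estimated with root-mean-square error at most $2/(u\sqrt{M'})$.*

**Proof.** If the union has $y$ users, its registers are all at most $j$ with probability $G(1-u)^y$. On $[0,n]$, this function has slope at least $u/4$ in absolute value. The empirical frequency has standard deviation at most $1/(2\sqrt{M'})$. Clip the frequency to the range of the function and invert. ∎

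**Proof of Theorem 7.** The rows are independent, so privacy follows from Theorem 6 and Fact 2.1.

We have $\rho_m\le(q^{m-1}/\eta)^{1/S}$ and $1-q^{1/S}\ge(1-q)/S$. For $j\ge b_\eta$, it follows that
$$1-F^*(j)\le\sum_{m>j}\rho_m\le\frac S{1-q}\Big(\frac{q^j}\eta\Big)^{1/S}.$$
Put $B=2n+(2S^2/(1-q))^S/\eta$, and choose $q^j\in(q/B,1/B]$. Then $q^j\le\eta/2\le1-e^{-\eta}$, so $j\ge b_\eta$. Also $1-F^*(j)\le1/(2S)$, so $F^*(j)^S\ge1/2$.

Lemma 11 now estimates every union of at most $S$ clusters with error at most $2B/(q\sqrt M)$. By inclusion–exclusion, $w(x)$ is a signed sum of fewer than $2^S$ such union sizes. The triangle inequality gives the bound. ∎

**Proof of Theorem 9.** (a) Take the sets $V_i$ from Theorem 8. Each contains at most $2R^2$ pairs of parties, and there are at least $S^2/4$ pairs. So for some pair, say $\{1,2\}$, the number $I$ of rows with $\{1,2\}\subseteq V_i$ satisfies $\mathbb EI\le8MR^2/S^2$.

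Let $\nu=\lfloor n/4\rfloor$, and let $d$ be the claimed lower bound. We may assume $d\ge1$. Define datasets $X_+$ and $X_-$ whose tables for parties 1 and 2 are
$$\begin{pmatrix}\nu\pm d&\nu\mp d\\ \nu\mp d&\nu\pm d\end{pmatrix}.$$
All other parties put every user in cluster 1.

Modify the transcript so that parties outside $V_i$ send only their padding in row $i$. By Theorem 8, this changes each of the two laws by at most $0.04$ in total variation.

Condition on $Z$. The modified rows are then independent. A row with $\{1,2\}\not\subseteq V_i$ has the same law under $X_+$ and $X_-$, because the two tables have equal margins. Any other row is a function of the largest hashes in the four cells.

Write $H$ as a nonincreasing function of an exponential variable of rate 1. The largest of $y$ hashes is the same function of an exponential variable of rate $y$. Exponentials of rates $\nu+d$ and $\nu-d$ have Hellinger affinity $\sqrt{1-d^2/\nu^2}$. The conditional total variation distance is therefore at most
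$$\sqrt{1-(1-d^2/\nu^2)^{4I}}\le2(d/\nu)\sqrt I.$$
Its mean is at most $2\sqrt8/30<0.2$. So the original transcripts are at distance less than $0.28<1/3$. Their intersections differ by $2d$, which forces $\Delta\ge d$.

(b) Here $R=O(\log n)$, so (a) gives the lower bound.

For the upper bound, take $\eta$ as in Fact 2.1, so that $N=O(\sqrt{n\log n})$. Put $g=\lfloor\frac13\log_2n\rfloor$. Then $2^gN\le n$ for large $n$.

In each row, choose $g$ parties uniformly at random and give the others padding $\infty$. The chosen parties insert $N$ common phantom users into each of their $2^g$ joint cells, using shared secret randomness. They also apply the floor $b_\eta$. The row is then a function of $2^g$ independent phantom-padded sketches of disjoint sets. It is $\eta$-DP, so the transcript is $(\epsilon,\delta)$-DP.

A given pair of parties is chosen in a binomial number of rows, with mean $\mu=\Theta(M\log^2n/S^2)$. If $\mu<100$, output 0, which has error at most $n$.

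Otherwise, Chebyshev's inequality gives at least $\mu/2$ such rows with probability at least $0.96$. Apply Lemma 11 with $q^j\in(q/(2n),1/(2n)]$ to the two clusters and to their union. Its hypothesis holds because $j\ge b_\eta$ and a row has at most $n$ phantoms. By inclusion–exclusion and Markov's inequality, the intersection is estimated within $O(n/\sqrt\mu)$ with probability at least $2/3$. ∎

**Proof of Proposition 10.** Let $\mathbf v_{\mathtt{id}}\in\{0,1\}^{Sk}$ indicate a user's clusters. The rows are independent centered Gaussians with covariance
$$\Sigma=\sigma^2\mathbf I+\sum_{\mathtt{id}}\mathbf v_{\mathtt{id}}\mathbf v_{\mathtt{id}}^\top.$$
The off-diagonal entries of $\Sigma$ are the intersection sizes. The product of coordinates $\alpha\neq\beta$ has mean $\Sigma_{\alpha\beta}$ and variance $\Sigma_{\alpha\alpha}\Sigma_{\beta\beta}+\Sigma_{\alpha\beta}^2\le2(n+\sigma^2)^2$. This proves the accuracy claim.

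Now add a user with vector $\mathbf v$. After whitening and a rotation, the two laws of a row differ in only one coordinate. That coordinate has variance $1$ or $1+\theta$, where $\theta=\mathbf v^\top\Sigma^{-1}\mathbf v\le S/\sigma^2$. With $\chi$ a chi-squared variable with $M$ degrees of freedom, the privacy losses in the two directions are distributed as
$$\frac\theta2\chi-\frac M2\ln(1+\theta)\qquad\text{and}\qquad\frac M2\ln(1+\theta)-\frac\theta{2(1+\theta)}\chi.$$

By [10, Lemma 1], each of the events $\chi>M+2\sqrt{M\tau}+2\tau$ and $\chi<M-2\sqrt{M\tau}$ has probability at most $e^{-\tau}=\delta$. Also $\theta-\theta^2/2\le\ln(1+\theta)\le\theta$. So each loss, except with probability $\delta$, is at most
$$\theta(\sqrt{M\tau}+\tau)+\frac{M\theta^2}2\le\frac\epsilon2+\frac{\epsilon^2}{8\tau}\le\epsilon.\qquad∎$$
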